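# Almost Sure Optimality of the Cross-Validated k-NN Regression Estimate under a Sharp Mixing Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the k-nearest neighbor regression estimate for a stationary β-mixing sequence when k is chosen from 1, …, n−1 by ordinary leave-one-out cross-validation. Suppose that the covariate has a density and never repeats a value, that the response is bounded and noisy, and that $\beta(t)=O(t^{-\rho})$ with $\rho>1$. Then, almost surely, the integrated squared error of the selected estimate is at most $1+o(1)$ times that of the best k, plus $n^{-\rho/(1+\rho)}$ times a power of $\log n$. No smoothness, joint densities or martingale structure is assumed. Three examples show that this is sharp. At $\rho=1$ the selected estimate can be arbitrarily slow while the best k has a nearly parametric rate. With repeated values it can be inconsistent under geometric mixing. The exponent of the remainder cannot be improved.

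**Keywords:** Nonparametric regression, k-nearest neighbor estimate, cross-validation, absolute regularity, oracle inequality.

## Introduction.

The k-nearest neighbor (k-NN) estimate needs no model for the regression function, but it does need a value of k. For independent data, Stone (1977) and Devroye et al. (1994) proved consistency for deterministic sequences with $k\to\infty$ and $k/n\to0$. Al-shakh, Deribati and Younso (2022) treat β-mixing sequences with polynomial exponent $\rho>1$. Their theorem concerns deterministic k with $k/\sqrt n\to\infty$. Their simulations instead choose k by leave-one-out cross-validation, which returns $k=2$ or $3$.

For independent errors, Li (1984) proved consistency of the cross-validated k-NN estimate. Li (1987) proved asymptotic optimality at the design points, under a lower bound on the best risk. Györfi et al. (2002, Chapter 8) and Azadkia (2019) gave risk bounds without smoothness assumptions, with a remainder of order $\sqrt{\log n/n}$.

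For mixing data, the closest results we know are for kernel estimates. Hart and Vieu (1990) and Härdle and Vieu (1992) proved optimality of cross-validated bandwidths, under smoothness assumptions and over a restricted range of bandwidths. The usual explanation is that neighbors in space are seldom neighbors in time, which Hart (1996) calls whitening by windowing. For a fixed design the two notions of neighbor coincide, and correlated errors mislead cross-validation (Altman 1990, Chu and Marron 1991, Hart 1991). A standard remedy is to leave out a whole time window (Burman, Chow and Nolan 1994).

### STUDY PROBLEM:

Leave-one-out cross-validation keeps in the training sample exactly those observations that depend most on the test point. Can it be trusted to select k under the mixing assumption of Al-shakh, Deribati and Younso?

### OBJECTIVES:

We show that it can, provided covariate values do not repeat, and that their exponent $\rho=1$ is the exact threshold. We also find the sharp exponent of the remainder. For every $\rho>1$ this remainder is smaller than the $\sqrt{\log n/n}$ quoted above for independent data.

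## MATERIAL AND METHODS.

## 1. Nearest neighbor regression estimate and cross-validation

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary in $\mathbb R^d\times\mathbb R$, with marginal law $P$. Throughout, the law $\mu$ of $X_0$ has a density and $Y_0$ is bounded. For $z=(x,y)$ put
$$m(x)=E(Y_0\mid X_0=x),\qquad \varepsilon(z)=y-m(x),\qquad \varepsilon_i=\varepsilon(Z_i),\qquad \sigma^2=E\varepsilon_0^2 .$$
We write $P_n$ for the empirical law of $Z_1,\dots,Z_n$ and $Pf=\int f\,dP$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $P$. Functions and sets in $x$ are also regarded as functions and sets in $z$.

Let $m_{n,k}(x)$ be the mean response of the k observations nearest to $x$ in Euclidean distance, with equal distances ordered by index. Let $m^{-i}_{n,k}$ be the same estimate computed without $Z_i$. Define
$$L_n(k)=\int(m_{n,k}-m)^2d\mu,\qquad CV_n(k)=\frac1n\sum_{i=1}^n\big(Y_i-m^{-i}_{n,k}(X_i)\big)^2 .$$
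Let $\hat k_n$ be any minimizer of $CV_n$ over $1\le k<n$.

For $0<p<1$, let $S_p(x)$ be the largest closed ball with center $x$ and $\mu$-mass $p$, and let $S_1(x)=\mathbb R^d$. Put
$$\bar m_p(x)=\frac1p\int_{S_p(x)}m\,d\mu,\qquad B(p)=\|\bar m_p-m\|_2^2,\qquad \omega(p)=\|\bar m_p-m\|_\infty .$$
By Lebesgue's differentiation theorem, $B(p)\to0$ as $p\to0$.

## 2. Mixing conditions

The coefficient $\beta(t)$ is the total variation distance between the joint law of $\big((Z_i)_{i\le0},(Z_i)_{i\ge t}\big)$ and the product of its two marginals. We use the conditions
$$\beta(t)=O(t^{-\rho}),\tag{2.1}$$
$$\mathbb P(X_0=X_t)=0\quad\text{for all }t\ge1.\tag{2.2}$$
Condition (2.2) is only qualitative. The pair $(X_0,X_t)$ need not have a density.

## 3. Preliminary definitions and lemmas

In Sections 3 and 5 we assume (2.1) with $\rho>1$ and rescale so that $|Y_0|\le1$. We write $N=2^h$ with $h$ a positive integer. Constants $c,C$ may depend on the process, but not on $n$, $k$ or $N$.

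**Lemma 3.1** (Berbee 1979). *Blocks of the sequence that are separated by time gaps of at least q can be coupled with independent blocks having the same laws, so that each block differs from its copy with probability at most $\beta(q)$.*

**Lemma 3.2** (Devroye and Györfi 1985). *There is $\gamma\ge1$, depending only on d, such that $\mu\{x':x\in S_p(x')\}\le\gamma p$ for all x and p.*

Let $A_0$ be the identity operator, and for $p>0$ define
$$A_p[v](x)=\frac1p\int 1\{x\in S_p(x')\}\,v(x')\,\mu(dx').$$
Then $A_p[1]\le\gamma$ and $\int A_p[v]\,d\mu=\int v\,d\mu$. By Cauchy–Schwarz, $\|A_p[v]\|_2\le\sqrt\gamma\,\|v\|_2$.

The next lemma is a blocking inequality of a standard type (compare Doukhan, Massart and Rio 1995). Put
$$|f|_\ell=\sqrt\ell\,\|f\|_2^{1-1/\rho}\|f\|_\infty^{1/\rho}+\ell^{1/(1+\rho)}\|f\|_\infty .$$

**Lemma 3.3.** *Let $\mathcal F$ be a bounded, pointwise measurable class with at most $e^\Lambda$ different restrictions to any $2\ell$ points, where $\Lambda\ge\log 2\ell$. If J is an integer interval of length at most $\ell$, then*
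$$E\max_{J'}\sup_{f\in\mathcal F}\Big|\sum_{i\in J'}(f(Z_i)-Pf)\Big|\le C\Lambda\sup_{f\in\mathcal F}|f|_\ell,$$
*where $J'$ runs over the subintervals of J.*

*Proof.* Let $M=\sup_f|f|_\ell$. The covariance of $f(Z_0)$ and $f(Z_t)$ is at most $\min\{\|f\|_2^2,2\|f\|_\infty^2\beta(t)\}$ in absolute value. Summing over $t$, a sum of $s$ consecutive terms has variance at most
$$Cs\|f\|_2^{2-2/\rho}\|f\|_\infty^{2/\rho}\le CsM^2/\ell .$$

Cut $J$ into blocks of length $q=\lceil\ell^{1/(1+\rho)}\rceil$, and treat odd and even blocks separately. By Lemma 3.1, making them independent costs at most $2\ell\beta(q)\sup_f\|f\|_\infty\le CM$.

Let $a_j(J',f)$ be the sum of $f(Z_i)$ over the part of block $j$ lying in $J'$, minus the same sum for an independent copy of the block. Then $|a_j|\le4M$ and $\sum_jEa_j^2\le CM^2$. Given the data, the vector $(a_j)$ takes at most $e^{3\Lambda}$ values.

Put $U=\sup_{J',f}\sum_ja_j^2$. Symmetrization and the maximal inequality for Rademacher sums bound the required expectation by $C\sqrt{\Lambda EU}$. Applied to the $a_j^2$, the same two tools give $EU\le CM^2+CM\sqrt{\Lambda EU}$. Hence $EU\le C\Lambda M^2$. ∎

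We record two consequences. Define
$$\Delta_u(J)=\max_{g\in\{1,y,\varepsilon\}}\max_{J'}\sup_S\Big|\sum_{i\in J'}\big((g1_S)(Z_i)-P(g1_S)\big)\Big|,$$
where $S$ runs over open and closed balls of mass at most $u$, including $\mathbb R^d$ if $u=1$. Balls form a Vapnik–Chervonenkis class. So, with $\kappa=(\rho-1)/(2\rho+2)$,
$$E\Delta_u(J)\le Ch\sqrt\ell\,(u^\kappa+\ell^{-\kappa})\qquad(|J|\le2\ell,\ \ell\le N).\tag{3.1}$$

Next, let $\mathcal F_N$ be nonrandom classes of at most $N^C$ bounded functions. Apply Lemma 3.3 to the functions $f/|f|_N$, and also use (3.1). Markov's inequality and the Borel–Cantelli lemma show that almost surely, for all large $N$,
$$n|(P_n-P)f|\le h^3|f|_N\quad(n\le N,\ f\in\mathcal F_N),\qquad \Delta_1([1,N])\le h^3\sqrt N.\tag{3.2}$$

**Definition 1.** A *hybrid sample* is a measure $\nu=\sum_{j\in E}\delta_{Z_j}+sP$, where $E\subset\{1,\dots,n\}$ and $s\ge0$. Its atoms keep their indices as labels. Examples are $\nu_n=nP_n$, $\nu^{-i}=\nu_n-\delta_{Z_i}$ and $nP$.

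**Definition 2.** A *cut* at $x$ is a weight function $w$ specified by a radius $r\in[0,\infty]$ and an index $j$. It gives:

- weight 1 to all mass at distance less than $r$ from $x$, and to atoms at distance $r$ with index below $j$;
- some weight in $[0,1]$ to atom $j$, if that atom is at distance $r$;
- weight 0 to the rest.

Spheres are $P$-null, so the cuts at $x$ are totally ordered and include the indicators of all balls centered at $x$. Fix $u\in(0,1]$ and admit only cuts $w\le1_{S_u(x)}$. Define
$$T_k(\nu,x)=\nu(wy),\quad\text{where }\nu(w)=\min\{k,\nu(S_u(x))\},$$
$$D(\nu,\nu';x)=\max_{g\in\{1,y,\varepsilon\}}\sup_w|\nu(wg)-\nu'(wg)| .$$
Thus $T_k$ sums the responses over the nearest k units of mass inside $S_u(x)$, and $|T_k|\le k$.

**Lemma 3.4.** *For all hybrid samples and all x:*

1. $|T_k(\nu,x)-T_k(\nu',x)|\le2D(\nu,\nu';x)$.
2. $D(\nu,\nu';x)\le2|\nu-\nu'|(S_u(x))$.
3. *If $\nu'$ is obtained from $\nu$ by replacing the atoms indexed by a subinterval $J'$ of J with $|J'|P$, then $D(\nu,\nu';x)\le2\Delta_u(J)$.*

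*Proof.* Let $w,w'$ be the cuts for $\nu,\nu'$, chosen equal to $1_{S_u(x)}$ when possible. If $w=w'$, part 1 is clear. Otherwise, by symmetry, assume $w\le w'$. Then $\nu(w)=k\ge\nu'(w')$, so
$$|\nu'((w'-w)y)|\le\nu'(w')-\nu'(w)\le(\nu-\nu')(w)\le D.$$
Together with $|(\nu-\nu')(wy)|\le D$, this proves part 1. Part 2 follows from $|g|\le2$.

For part 3, a cut with values in $\{0,1\}$ acts as a closed ball on an initial part of $J'$ and as an open ball on the rest. Every cut is a convex combination of two such cuts. ∎

## 4. Main results

**Theorem 1.** *Assume $\sigma^2>0$, (2.1) with $\rho>1$, and (2.2). There is $b=b(\rho)$ with the following property. Put*
$$r_n(k)=\frac{(\log n)^b}{n}\big(1+n\,\omega(k/n)^2\big)^{1/(1+\rho)} .$$
*Then almost surely, as $n\to\infty$, uniformly in $1\le k<n$,*
$$CV_n(k)-\frac1n\sum_{i=1}^n\varepsilon_i^2=L_n(k)+o\big(L_n(k)+r_n(k)\big),\tag{4.1}$$
$$L_n(k)+r_n(k)\asymp B(k/n)+\frac1k+r_n(k).\tag{4.2}$$

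**Corollary.** *Under the same assumptions, the following hold almost surely.*

(i) $L_n(\hat k_n)\le(1+o(1))\min_kL_n(k)+o\big(n^{-\rho/(1+\rho)}(\log n)^b\big)$.

(ii) $\hat k_n\to\infty$ *and* $\int|m_{n,\hat k_n}-m|\,d\mu\to0$.

(iii) *If $B(p)\ge c\max\{p^a,\ p\,\omega(p)^2\}$ for some $a,c>0$ and all $0<p<1$, then*
$$L_n(\hat k_n)\big/\min_kL_n(k)\to1 .$$

The hypothesis of (iii) says that the bias is at least polynomial in $p$ and is not concentrated on a set much smaller than one neighborhood.

For example, let $\mu$ be uniform on $[0,1]$ and let $0<c_1\le m'\le c_2$. Then $\omega(p)\le c_2p$. Also $\bar m_p-m\ge c_1p/4$ on $[0,c_1p/(4c_2)]$, so $B(p)\ge cp^3$. Here cross-validation is asymptotically optimal, with no remainder, for every $\rho>1$.

**Theorem 2.** *Let $a_n\to0$ be any positive sequence. In each case below there is a stationary sequence as in Section 1, with $d=1$ and $\sigma^2=1$, having the stated properties.*

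(a) *Condition (2.2) holds, $\beta(t)=O(1/t)$, and almost surely, for infinitely many n,*
$$L_n(\hat k_n)\ge a_n\qquad\text{while}\qquad\min_kL_n(k)\le(\log n)^2/n .$$

(b) *The coefficients $\beta(t)$ decay geometrically, (2.2) fails, and almost surely $\hat k_n=1$ and $\int|m_{n,\hat k_n}-m|\,d\mu=1$ for all large n.*

(c) *For given $\rho>1$ and $0<\eta<1/2$, conditions (2.1) and (2.2) hold, and almost surely, for infinitely many n,*
$$L_n(\hat k_n)\ge a_nn^{-\rho/(1+\rho)}\qquad\text{while}\qquad\min_kL_n(k)\le n^{-1+2\eta}.$$

By (c), the exponent in (i) cannot be improved, even if $1+o(1)$ is replaced by an arbitrary constant.

## 5. Proof

We must control the error of cross-validation to order $o(1/k)$, which is less than the influence of a single neighbor. We telescope over dyadic intervals, an idea developed for independent data by Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020).

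In place of conditional expectations, we replace a growing time window by its mean measure. This keeps the total mass fixed, so k needs no adjustment. It also creates the time gaps needed to use mixing.

### 5.1. A leave-one-out expansion

Fix $u=u_N$. A *local family* $\Phi_N$ consists of at most $N^C$ pairs $(n,\varphi)$, where $N/2<n\le N$ and $\varphi(\nu,z)$ is a nonrandom measurable functional, bounded in $z$. We require that, for some $p\in\{0\}\cup[N^{-2},u]$ depending on the pair,
$$|\varphi(\nu,z)-\varphi(\nu',z)|\le C\,A_p[D(\nu,\nu';\cdot)](x)\tag{5.1}$$
for all hybrid samples and all $z=(x,y)$ with $|y|\le1$. Put
$$\Gamma(n,\varphi)=\frac1n\sum_{i=1}^n\varphi(\nu^{-i},Z_i)-P\varphi(\nu_n,\cdot)-(P_n-P)\varphi(nP,\cdot).$$
Let $\zeta=\lceil5/\kappa\rceil$.

**Proposition 5.1.** *For local families, almost surely:*

(i) *if $u=1$, then $\max_{\Phi_N}|\Gamma|=O(h^5)$;*

(ii) *if $u=h^{-3\zeta}$ and (2.2) holds, then $\max_{\Phi_N}|\Gamma|\to0$.*

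*Proof.* Let $\ell_0=1$ in case (i). In case (ii), let $\ell_0$ be the power of two in $[h^\zeta,2h^\zeta)$.

For a dyadic interval $I\subset[1,N]$ of length $\ell\ge\ell_0$, let $I^+$ be $I$ extended by $\ell$ sites on each side. Obtain $\nu_I$ from $\nu_n$ by replacing every atom indexed in $I^+$ with one copy of $P$. In particular $\nu_{[1,N]}=nP$. Write $\bar\varphi(\nu,z)=\varphi(\nu,z)-P\varphi(\nu,\cdot)$.

*Long windows.* Let $I_*$ be the dyadic parent of $I$, and put
$$f_I=\bar\varphi(\nu_I,\cdot)-\bar\varphi(\nu_{I_*},\cdot),\qquad R_I=\max_{\Phi_N}\Big|\sum_{i\in I,\ i\le n}f_I(Z_i)\Big| .$$
The function $f_I$ depends only on observations outside $I^+$, and $Pf_I=0$. The set $I_*^+\setminus I^+$ consists of two intervals $J_1,J_2$ of length at most $2\ell$. By (5.1) and Lemma 3.4,
$$\sup|f_I|\le C\big(\Delta_u(J_1)+\Delta_u(J_2)\big)\le C\ell .$$
In particular $R_I\le C\ell^2$ for every configuration of the data.

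The joint law of $(Z_i)_{i\in I}$ and $(Z_j)_{j\notin I^+}$ is within $3\beta(\ell)$ of the product of their laws. Indeed, separating the left, middle and right parts costs $2\beta(\ell)$, and rejoining the two outer parts costs $\beta(\ell)$.

Under the product law, condition on the outer observations and apply Lemma 3.3 to the finite class of functions $f_I$. Then apply (3.1). Since $\rho-1\ge\kappa$, this gives
$$ER_I\le Ch^2\ell(u^\kappa+\ell^{-\kappa})+C\ell^2\beta(\ell)\le Ch^2\ell(u^\kappa+\ell^{-\kappa}).$$
There are at most $h$ lengths, and $N/\ell$ intervals of length $\ell$. Therefore
$$E\,\frac1N\sum_IR_I\le Ch^3(u^\kappa+\ell_0^{-\kappa}).$$
This is $O(h^3)$ in case (i) and $O(h^{-2})$ in case (ii). By Borel–Cantelli, $N^{-1}\sum_IR_I$ is almost surely $O(h^5)$ in case (i) and $o(1)$ in case (ii).

Let $I(i)$ be the dyadic interval of length $\ell_0$ containing $i$. Telescoping gives
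$$\Big|\frac1n\sum_i\bar\varphi(\nu_{I(i)},Z_i)-(P_n-P)\varphi(nP,\cdot)\Big|\le\frac2N\sum_IR_I .$$

*The shortest window.* It remains to bound
$$\frac1n\sum_i\Big(|\varphi(\nu^{-i},Z_i)-\varphi(\nu_{I(i)},Z_i)|+P|\varphi(\nu_n,\cdot)-\varphi(\nu_{I(i)},\cdot)|\Big).\tag{5.2}$$
In case (i) the measures being compared differ by total mass at most 6, so (5.2) is $O(1)$.

In case (ii), define
$$\psi_N(x,x')=\sup_{p\in\{0\}\cup[N^{-2},u]}A_p\big[1\{x'\in S_u(\cdot)\}\big](x)\le\gamma .$$
By Lemma 3.4(2), the right side of (5.1) is at most $C\int\psi_N(x,x')\,|\nu-\nu'|(dz')$.

For fixed $p$, the integral of $A_p[1\{x'\in S_u(\cdot)\}](x)$ against $\mu$, in either variable, is at most $\gamma u$. Also $A_p\le2A_{p'}$ on nonnegative functions when $0<p\le p'\le2p$. So $O(h)$ values of $p$ control the supremum, and the integral of $\psi_N$ in either variable is at most $Chu$. Hence (5.2) is at most
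$$C\ell_0hu+\frac Cn\sum_{i=1}^n\ \sum_{0<|t|\le4h^\zeta}\psi_N(X_i,X_{i+t}).\tag{5.3}$$

The first term tends to zero. For the second, put
$$G_H=\sum_{t\ne0}\sup\big\{\psi_{2^h}(X_0,X_t):\ h\ge H,\ 4h^\zeta\ge|t|\big\}.$$
Comparing the law of $(X_0,X_t)$ with $\mu\otimes\mu$, we see that the term of index $t$ has expectation at most
$$\gamma\beta(|t|)+C\sum_{h\ge(|t|/4)^{1/\zeta}}h^{1-3\zeta}\le\gamma\beta(|t|)+Ct^{-2}.$$
Thus $EG_1<\infty$.

We claim that each term of $G_H$ is almost surely zero for large $H$. Let $x$ be a Lebesgue point at which the density is positive, and let $x'\ne x$. For any $s\le\|x-x'\|/2$, a closed ball containing both points contains a ball of radius $s$ that contains $x$. By the Lebesgue point property, for a small fixed $s$ the masses of all such balls are bounded below by a positive number. On the other hand, $\psi_N(x,x')>0$ requires a ball of mass $u$ containing both points. So $\psi_N(x,x')=0$ for large $N$, and (2.2) proves the claim.

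By dominated convergence, $EG_H\to0$. The sequence is ergodic, so by Birkhoff's theorem the upper limit of (5.3) is almost surely at most $C\,EG_H$ for every $H$. It is therefore zero. ∎

### 5.2. Proof of Theorem 1

Take $b=3\zeta+6$. All estimates below hold almost surely, uniformly in $N/2<n\le N$ and in k. Write $p=k/n$, $B=B(p)$, $\omega=\omega(p)$, $L=L_n(k)$ and $r=r_n(k)$.

Call k *small* if $k\le nh^{-3\zeta}/2$, and *large* otherwise. We use $u=h^{-3\zeta}$ for small k and $u=1$ for large k. For large k,
$$h^5/k\le2h^{3\zeta+5}/n=o(r).\tag{5.4}$$
By (3.2), eventually $\nu^{-i}(S_u(x))\ge k$ for all $i$ and $x$. Hence
$$T_k(\nu_n,\cdot)=k\,m_{n,k},\qquad T_k(\nu^{-i},\cdot)=k\,m^{-i}_{n,k},\qquad T_k(nP,\cdot)=k\,\bar m_p .$$

**Step 1: nonrandom functions.** Let $f=f_{n,k}$ be nonrandom, with $\|f\|_2^2\le CB$ and $\|f\|_\infty\le C\omega$. Put $\tau=(\rho-1)/(2\rho)<1/2$ and $W=(1+n\omega^2)^{1/(1+\rho)}$. Since $\omega\le2$,
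$$|f|_N\le C\big((nB)^\tau W^{1-\tau}+W\big).$$
Now $W/n=r/(\log n)^b$ and $b(1-\tau)>3$. So (3.2) gives
$$(P_n-P)f=o(B+r).\tag{5.5}$$
If $f_{n,k}$ is only assumed uniformly bounded, (3.2) gives $(P_n-P)f=o(1)$.

**Step 2: the criterion.** Take $\varphi(\nu,z)=k\,(y-T_k(\nu,x)/k)^2$. By Lemma 3.4 it satisfies (5.1) with the operator $A_0$. Also $P\varphi(\nu_n,\cdot)=k(\sigma^2+L)$. Consequently
$$CV_n(k)-P_n\varepsilon^2-L=\Gamma/k+(P_n-P)f,\qquad f=(y-\bar m_p)^2-\varepsilon^2 .$$
Here $|f|\le4|\bar m_p-m|$. Proposition 5.1, (5.4) and (5.5) yield
$$CV_n(k)-P_n\varepsilon^2-L=o(B+1/k+r).\tag{5.6}$$
It remains to prove (4.2).

**Step 3: the stochastic error.** Let $\theta=\sigma^2/(8\gamma)\le1$. For $s\in\{p,\theta p\}$ and $g\in\{1,y,\varepsilon\}$, put
$$Q_{g,s}(\nu,x)=(\nu-nP)(g1_{S_s(x)}),\qquad \varphi(\nu,z)=g(z)A_s[Q_{g,s}(\nu,\cdot)](x).$$
These functionals satisfy (5.1), and $\varphi(nP,\cdot)=0$. Moreover,
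$$\varphi(\nu_n,Z_i)-\varphi(\nu^{-i},Z_i)=g(Z_i)^2A_s[1](X_i)\le4\gamma .$$
By Fubini's theorem,
$$\|Q_{g,s}(\nu_n,\cdot)\|_2^2=ns\,(P_n-P)\varphi(\nu_n,\cdot)\le ns\,(4\gamma+|\Gamma|).\tag{5.7}$$

The k nearest neighbors of $x$ and the observations in $S_p(x)$ are nested sets. As in Devroye et al. (1994), this gives
$$k|m_{n,k}-\bar m_p|\le|Q_{y,p}(\nu_n,\cdot)|+|Q_{1,p}(\nu_n,\cdot)| .$$
Thus, for a constant $C_1>0$ and all large $n$,
$$(\sqrt L-\sqrt B)^2\le\|m_{n,k}-\bar m_p\|_2^2\le\begin{cases}C_1/k&\text{for small }k,\\ r&\text{for large }k.\end{cases}\tag{5.8}$$

**Step 4: a lower bound for the loss.** We show that
$$1/k\le C(L+r).\tag{5.9}$$
This is immediate if k is large or $kr\ge1$. For small k it follows from (5.8) if $kB\ge4C_1$. We may therefore assume that k is small and $k(B+r)\le4C_1+1$.

Put $A=A_{\theta p}$ and
$$V(x)=Q_{\varepsilon,\theta p}(\nu_n,x)=\sum_i\varepsilon_i1\{X_i\in S_{\theta p}(x)\}.$$
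By Fubini's theorem,
$$\frac1\theta\int(m_{n,k}-m)V\,d\mu=\frac1n\sum_i\varepsilon_iA[k\,m_{n,k}-km](X_i).\tag{5.10}$$
Whenever $X_i\in S_{\theta p}(x)$, we have
$$|k\,m_{n,k}(x)-Y_i-T_{k-1}(\nu^{-i},x)|\le\frac2k\,\nu^{-i}(S_{\theta p}(x)).$$
Indeed, the left side vanishes if observation $i$ is among the k nearest neighbors of $x$. Otherwise it is at most 2, and all k neighbors lie in $S_{\theta p}(x)$.

Therefore (5.10) is at least $\mathrm I+\mathrm{II}-4\,\mathrm{III}$, where
$$\mathrm I=P_n(\varepsilon y\,A[1]),\qquad \mathrm{II}=\frac1n\sum_i\varepsilon_iA[T_{k-1}(\nu^{-i},\cdot)-km](X_i),$$
$$\mathrm{III}=\frac1{nk}\sum_iA[\nu^{-i}(S_{\theta p}(\cdot))](X_i).$$

By Step 1 and Lebesgue's differentiation theorem, since $\theta p\le u\to0$,
$$\mathrm I=\int\frac{P(\varepsilon^21_{S_{\theta p}(x)})}{\theta p}\,\mu(dx)+o(1)=\sigma^2+o(1).$$

For II, apply Proposition 5.1(ii) to $\varphi=\varepsilon A[T_{k-1}(\nu,\cdot)-km]$, which has $P\varphi(\nu,\cdot)=0$. Since $|T_{k-1}(nP,\cdot)-k\bar m_p|\le1$, Step 1 gives
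$$\mathrm{II}=k(P_n-P)\big(\varepsilon A[\bar m_p-m]\big)+o(1)=o(k(B+r))+o(1)=o(1).$$

For III, apply the proposition to $\varphi=A[\nu(S_{\theta p}(\cdot))]/k$. Here $P\varphi(\nu_n,\cdot)\le\gamma\theta$ by Lemma 3.2, and $\varphi(nP,\cdot)=\theta A[1]$ is bounded. So $\mathrm{III}\le\gamma\theta+o(1)$.

It follows that (5.10) is at least $\sigma^2/2-o(1)$. By Cauchy–Schwarz and (5.7), it is at most $C\sqrt{kL}$. This proves (5.9).

Finally, (5.8) and (5.9) give (4.2), and then (5.6) gives (4.1). ∎

### 5.3. Proof of the Corollary

Let $k^*$ minimize $L_n$. From $CV_n(\hat k_n)\le CV_n(k^*)$ and (4.1),
$$L_n(\hat k_n)\le(1+o(1))L_n(k^*)+o\big(r_n(\hat k_n)+r_n(k^*)\big).\tag{5.11}$$
Since $\omega\le2$, this proves (i).

By (4.2), $L_n(\lfloor\sqrt n\rfloor)\to0$, so $L_n(\hat k_n)\to0$. Cauchy–Schwarz and (5.9) now give (ii).

For (iii), put $R=B+1/k$. Then $nR\ge cnp^a+1/p\ge c'n^{1/(1+a)}$. Also $n\omega^2\le C\,nB/p\le C(nR)^2$. Since $\rho>1$,
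$$r/R\le C(nR)^{2/(1+\rho)-1}(\log n)^b\to0$$
uniformly in k. By (4.2), $r=o(L)$ uniformly, and (5.11) proves (iii). ∎

## 6. Examples: proof of Theorem 2

We use two standard inequalities for a function $F$ of independent random signs.

- If changing sign $i$ changes $F$ by at most $c_i$, then $\mathbb P(|F-EF|>t)\le2\exp(-2t^2/\sum c_i^2)$ (McDiarmid 1989).
- If $F$ is a polynomial of degree at most 2, then $(E|F|^s)^{1/s}\le(s-1)(EF^2)^{1/2}$ for $s\ge2$ (Bonami 1970).

We also use the fact that, among distinct points on the line, each point is one of the k nearest neighbors of at most $2k$ others.

Examples (a) and (c) share a construction. Take increasing lengths $\ell_j$ and numbers $\pi_j$ with $\sum\pi_j<1/2$. Declare each integer interval $[s,s+\ell_j)$ *active at level j*, independently, with probability $\pi_j/\ell_j$. A site *belongs* to the longest active interval containing it, taking the leftmost if there are several. It is *free* if no active interval contains it.

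Sites and intervals carry independent random marks. The variable $Z_t$ is a shift-invariant function of the mark of $t$ and of the marked interval to which $t$ belongs. This sequence is stationary, and
$$\beta(t)\le3\sum_{\ell_j>t}\pi_j.\tag{6.1}$$
Indeed, deactivating all intervals that contain both $0$ and $t$ makes the past and future independent. It changes them with probability at most $\sum_{\ell_j>t}\pi_j$.

### (a) Failure at ρ = 1

Take $\ell_j=2^j$ and $\pi_j=40\cdot2^{-j}$ for $j\ge10$, so that $\beta(t)=O(1/t)$. Each site carries a uniform variable $V_t$ on $[0,1]$ and a random sign. Each interval carries a uniform variable $U$ and a random sign.

At a free site, $X_t=V_t$ and $Y_t$ is the sign of the site. If $t$ belongs to $[s,s+2^j)$, then $Y_t$ is the sign of that interval, and
$$X_t=U+\delta_j\big(2(t-s)+V_t\big)\pmod 1 .$$
The numbers $\delta_j>0$ will be chosen so that $d_j=2^{j+1}\delta_j\le1/2$ decreases. Then $X_t$ is uniform, $m=0$, and (2.2) holds. Two points from the same level-$j$ interval are at least $\delta_j$ apart.

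A *cluster* is a free site of $[1,n]$, or the set of sites of $[1,n]$ belonging to one interval. Condition on the σ-field $\mathcal G$ generated by everything except the signs. Let $w_{ic}$ be the fraction of the k leave-one-out neighbors of $X_i$ that lie in cluster $c$. Then $\sum_iw_{ic}\le2|c|$, and
$$E(CV_n(k)\mid\mathcal G)=1+\frac1n\sum_cD_c,\qquad D_c=\sum_iw_{ic}^2-2\sum_{i\in c}w_{ic}.\tag{6.2}$$

Fix $j$. Let $\lambda_i$ be the length of the interval to which $i$ belongs, with $\lambda_i=1$ at free sites. Choose $K_j$ such that $E\min(1,\lambda_0/K_j)<2^{-j}$. The following events have probability tending to one as $n\to\infty$, uniformly in the choice of the $\delta$'s.

1. Every cluster has size at most $n^{3/4}$.
2. The sample leaves no gap in $[0,1]$ longer than $(\log n)^2/n$.
3. $n^{-1}\sum_i\min(1,\lambda_i/K_j)\le2^{-j}$.
4. At least $28\cdot2^{-j}n$ sites lie in clusters of size at least $2^j$.

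Event 1 fails with probability at most $\sum_{\ell_i>n^{3/4}}(n+\ell_i)\pi_i/\ell_i=O(n^{-1/2})$. Event 2 follows by considering the free sites, which have positive frequency and independent uniform covariates. Events 3 and 4 follow from the ergodic theorem. For event 4, note that with probability at least $\pi_j(1-6\pi_j)>30\cdot2^{-j}$, an active level-$j$ interval contains $0$ and no other active interval of level at least $j$ meets $[-2^j,2^j]$.

Changing the sign of $c$ changes $CV_n(k)$ by at most $C|c|/n$. On event 2 all neighborhoods have radius $O(k(\log n)^2/n)$, so it changes $L_n(k)$ by at most $C|c|(\log n)^2/n$. On event 1, $\sum_c|c|^2\le n^{7/4}$. McDiarmid's inequality therefore shows that, with probability tending to one,

5. for every k, both $CV_n(k)$ and $L_n(k)$ are within $n^{-1/10}$ of their conditional means.

This convergence is again uniform in the $\delta$'s. Finally, outside an event of probability at most $2n^2d_j$,

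6. every cluster of level at least $j$ has diameter less than $d_j$ and is farther than $d_j$ from all other sample points.

Assume events 1–6 and take $k=2^j-1$. Let $n$ be so large that all neighborhoods have diameter less than $\min_{i<j}\delta_i$. There are three kinds of clusters.

- If $c$ is free or has level below $j$, then $w_{ic}\le1/k$ for all $i$. So $D_c\le2|c|/k$.
- If $c$ has level at least $j$ and $|c|\le k$, then $w_{ic}=(|c|-1)/k$ for $i\in c$, and $w_{ic}\le|c|/k$ for all $i$. Again $D_c\le2|c|/k$.
- If $|c|\ge k+1$, then $w_{ic}=1$ for $i\in c$. The $s$-th sample point on either side of $c$ has $w_{ic}\le(k-s+1)_+/k$. So
$$D_c\le-|c|+2\sum_{s=1}^k(s/k)^2\le-|c|/4 .$$

By (6.2) and event 4,
$$E(CV_n(2^j-1)\mid\mathcal G)\le1+\frac2{2^j-1}-7\cdot2^{-j}\le1-4\cdot2^{-j}.$$
For every $k\ge K_j$, (6.2) and event 3 give $E(CV_n(k)\mid\mathcal G)\ge1-2\cdot2^{-j}$. By event 5, $\hat k_n<K_j$ when $n$ is large. Since $E(L_n(k)\mid\mathcal G)\ge1/k$, we then have $L_n(\hat k_n)\ge1/(2K_j)$.

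On the other hand, $L_n(n-1)\le(|\sum_iY_i|+1)^2/(n-1)^2$. By (6.1) this has expectation $O(\log n/n)$. So $L_n(n-1)\le(\log n)^2/n$ with probability tending to one, uniformly in the $\delta$'s.

Now choose the parameters recursively. Given $\delta_i$ for $i<j$, choose $n_j>n_{j-1}$ so large that all the size requirements above hold, $a_{n_j}\le1/(2K_j)$, and the events other than event 6 fail with total probability at most $2^{-j}$. Then choose $\delta_j$ so that $d_j=2^{-j}n_j^{-2}$. Borel–Cantelli proves (a) along the sequence $(n_j)$. ∎

### (b) Failure with repeated values

Divide $\mathbb Z$ into runs by a stationary renewal process whose run lengths are 2 or 3, with equal probability. On each run let $Z_t$ be constant, equal to a fresh pair made of a uniform variable on $[0,1]$ and an independent sign. Then $m=0$. The residual run length is an irreducible aperiodic finite Markov chain, and sites at distance 3 or more use different pairs. Hence $\beta(t)$ decays geometrically.

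Every observation, except possibly the first and last, has an exact copy in the sample. So $CV_n(1)\le8/n$.

Let $k\ge2$, and condition on everything except the signs. Each observation in a run of length 2 has mean squared leave-one-out residual at least $(1-1/k)^2\ge1/4$. Such observations have limiting frequency $2/5$. Each observation is a neighbor of at most $2k+2$ others, so changing one sign changes $CV_n(k)$ by $O(1/n)$. McDiarmid's inequality and Borel–Cantelli give
$$\liminf_n\min_{k\ge2}CV_n(k)\ge1/10\quad\text{almost surely}.$$
Thus $\hat k_n=1$ eventually, and $|m_{n,1}-m|=1$ everywhere. ∎

### (c) Sharpness of the remainder

The idea is to create a region that is visited in long, rare bursts. The sample misses it, and so cross-validation does not see the bias that a large k causes there.

Let $H_0=[0,1]$. For $j\ge1$, let group $j$ consist of the four intervals
$$H_j=100j+[0,1],\quad F_j=100j+[6,7],\quad E_j=100j+[15,16],\quad G_j=100j+[27,28].$$
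Put $m=1$ on $\bigcup_jG_j$ and $m=0$ elsewhere. Let $Y_t=m(X_t)+\xi_t$, where the $\xi_t$ are independent signs, independent of the covariates.

Let $n_0=1$. The integers $n_j$ will be chosen recursively, and we set
$$v_j=2^{-j-3}n_{j-1}^{-2},\qquad\ell_j=\lceil n_j^{1/(1+\rho)}\rceil,\qquad\pi_j=2^{-j-1}\ell_j^{-\rho}.$$
We take $n_j$ large enough that $\ell_j>\ell_{j-1}$ and $\max(\pi_j,n_j^{-\eta})\le v_j$.

A site belonging to a level-$j$ interval draws $X_t$ uniformly from $E_j$. A free site chooses $H_j$, $G_j$ or $F_j$ with respective probabilities $v_j$, $v_j$ and $n_j^{-\eta}$, and chooses $H_0$ with the remaining probability. It then draws $X_t$ uniformly from the chosen interval. All draws are independent.

Condition (2.2) holds, and (6.1) gives $\beta(t)\le3t^{-\rho}$. Also $\mu(E_j)\ge\pi_j/4$, and the groups after group $j$ have total mass at most $n_j^{-2}$.

Let $n=n_j$. The probability that the sample meets $E_j$ or a later group is at most
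$$(n+\ell_j)\pi_j/\ell_j+1/n\le2^{-j}+1/n .$$
The number of sample points in any set has variance $O(n)$, uniformly in the parameters. So there is $c_j\in(0,1/2]$, fixed before $n_j$ is chosen, such that the following hold with probability tending to one as $n_j\to\infty$.

- Each of $H_0$, $H_j$, $G_j$, and each interval of an earlier group, contains more than $c_jn$ sample points.
- $F_j$ contains between $n^{1-\eta}/4$ and $2n^{1-\eta}$ sample points.
- For every k, the average of the $\xi_i$ over any k spatially consecutive points is at most $3\sqrt{\log n/k}$ in absolute value.

The first two statements follow from Chebyshev's inequality, and the third from Hoeffding's. We work on these events and assume that the sample misses $E_j$ and all later groups.

*The best k.* Take $k_0=\lfloor n^{1-\eta}/4\rfloor$. For every $x$ in $H_0$ or in the first $j$ groups, all $k_0$ neighbors have regression value $m(x)$. In particular, for $x\in E_j$ they lie in $F_j$. Hence, for large $n$,
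$$L_n(k_0)\le9\log n/k_0+Cn^{-2}\le n^{-1+2\eta}.$$

*The selected k.* Let $k\le k_1=\lfloor n^{1-\eta/2}\rfloor$. The neighbors of a sample point in $F_j$ lie in $F_j\cup H_j$. The neighbors of any other sample point lie in its own interval. Thus $m$ cancels from $CV_n(k)$.

Given the covariates, $CV_n(k)$ is therefore a quadratic form in the signs, with mean $1+1/k$. Its off-diagonal coefficients are $O(1/(nk))$, and their absolute values have bounded sum. So its variance is $O(1/(nk))$. Bonami's inequality gives
$$\mathbb P\Big(|CV_n(k)-1-1/k|>\frac1{2k}\ \Big|\ X_1,\dots,X_n\Big)\le C_s(k/n)^{s/2}.$$
Take $s>4/\eta$ and sum over $k\le k_1$. With probability tending to one, $CV_n(k)>CV_n(k_1)$ for all $k<k_1/3$. Therefore $\hat k_n\ge k_1/3$.

For $x\in E_j$, the nearest sample points are those in $F_j$, followed by those in $G_j$. So for any $k\ge k_1/3$, at least $\min(k/2,c_jn)\ge c_jk$ of the neighbors lie in $G_j$. It follows that $m_{n,\hat k_n}\ge c_j/2$ on $E_j$, where $m=0$. Thus
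$$L_n(\hat k_n)\ge c_j^2\pi_j/16\ge a_nn^{-\rho/(1+\rho)}$$
once $n=n_j$ is large, because $c_j^22^{-j}$ does not depend on $n_j$.

All these estimates are uniform in the later parameters. We can therefore choose $n_j$ so that the total failure probability is at most $2^{1-j}$. Borel–Cantelli completes the proof. ∎

## 7. Conclusion.

Under polynomial β-mixing with $\rho>1$, ordinary leave-one-out cross-validation selects k as well as an oracle, up to a remainder whose exponent $\rho/(1+\rho)$ is exact. No time window has to be deleted and no mixing rate has to be known. Apart from the presence of noise, the only addition to the setting of Al-shakh, Deribati and Younso is that covariate values do not repeat. Neither this condition nor the inequality $\rho>1$ can be dropped.

The results are asymptotic and assume a bounded response, so they do not cover Gaussian autoregressions. We have not optimized the power of the logarithm. Mixing rates that are $o(1/t)$, but not $O(t^{-\rho})$ for any $\rho>1$, remain open.

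## References.

- Al-shakh, D. A.; Deribati, M.; Younso, A., Almost sure convergence of the k-NN regression estimate under mixing condition, Arab Journal of Sciences and Research Publishing 8(1) (2022) 102–116.
- Altman, N. S., Kernel smoothing of data with correlated errors, J. Amer. Statist. Assoc. 85 (1990) 749–759.
- Azadkia, M., Optimal choice of k for k-nearest neighbor regression, arXiv:1909.05495 (2019).
- Berbee, H., Random Walks with Stationary Increments and Renewal Theory, Mathematisch Centrum (1979).
- Bonami, A., Étude des coefficients de Fourier des fonctions de $L^p(G)$, Ann. Inst. Fourier 20 (1970) 335–402.
- Bousquet, O.; Klochkov, Y.; Zhivotovskiy, N., Sharper bounds for uniformly stable algorithms, Conference on Learning Theory (2020).
- Burman, P.; Chow, E.; Nolan, D., A cross-validatory method for dependent data, Biometrika 81 (1994) 351–358.
- Chu, C.-K.; Marron, J. S., Comparison of two bandwidth selectors with dependent errors, Ann. Statist. 19 (1991) 1906–1918.
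- Devroye, L.; Györfi, L., Nonparametric Density Estimation: The L1 View, Wiley (1985).
- Devroye, L.; Györfi, L.; Krzyżak, A.; Lugosi, G., On the strong universal consistency of nearest neighbor regression function estimates, Ann. Statist. 22 (1994) 1371–1385.
- Doukhan, P.; Massart, P.; Rio, E., Invariance principles for absolutely regular empirical processes, Ann. Inst. H. Poincaré Probab. Statist. 31 (1995) 393–427.
- Feldman, V.; Vondrák, J., High probability generalization bounds for uniformly stable algorithms with nearly optimal rate, Conference on Learning Theory (2019).
- Györfi, L.; Kohler, M.; Krzyżak, A.; Walk, H., A Distribution-Free Theory of Nonparametric Regression, Springer (2002).
- Härdle, W.; Vieu, P., Kernel regression smoothing of time series, J. Time Ser. Anal. 13 (1992) 209–232.
- Hart, J. D., Kernel regression estimation with time series errors, J. Roy. Statist. Soc. B 53 (1991) 173–187.
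- Hart, J. D., Some automated methods of smoothing time-dependent data, J. Nonparametr. Statist. 6 (1996) 115–142.
- Hart, J. D.; Vieu, P., Data-driven bandwidth choice for density estimation based on dependent data, Ann. Statist. 18 (1990) 873–890.
- Li, K.-C., Consistency for cross-validated nearest neighbor estimates in nonparametric regression, Ann. Statist. 12 (1984) 230–240.
- Li, K.-C., Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set, Ann. Statist. 15 (1987) 958–975.
- McDiarmid, C., On the method of bounded differences, in Surveys in Combinatorics, Cambridge University Press (1989).
- Stone, C. J., Consistent nonparametric regression, Ann. Statist. 5 (1977) 595–645.
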